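# How Often Must the Model Generate? Tight Round Complexity of Finding Stationary Points in Smooth Reward Learning from Demonstrations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reward learning from demonstrations alternates between generating responses from a policy and updating a reward model. For $T$ generation rounds of $K$ responses each, Li et al. (2024) state the bound $O(1/\sqrt{TK}+1/T)$ on the squared gradient of the likelihood. We determine the best possible dimension-free bound when the reward has bounded gradient and Hessian and the policy is accessed by sampling. With initial gap $\Delta$, the number of rounds needed to reach gradient norm $\epsilon$ is
$$\Theta\left(\frac{\Delta}{\epsilon\,\log(1+K\epsilon^2)}\right),$$
for small $\epsilon$, $1\le\Delta\le1/\epsilon$ and $K\le e^{c/\epsilon}$. No logarithmic factor is hidden. For fixed $\Delta$ and large $T$, the optimal squared gradient is of order $(TK)^{-2/3}$ until $K$ reaches order $T^2$. Beyond that point it improves on $T^{-2}$ only logarithmically. The lower bound uses polynomial dimension, and it holds for learners that know the expert and the whole reward family and have unlimited computation. We also give a two-parameter example in which the algorithms of Li et al., with their prescribed stepsize, violate the stated bound once $K/T$ is large.

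## 1 Introduction

Inverse reinforcement learning (IRL) offers a way to fine-tune a language model on demonstrations. One looks for a reward whose KL-regularized optimal policy makes the demonstrations likely. Li et al. (2024) built two algorithms on this formulation, RFT and IRFT, and related them to self-play fine-tuning (SPIN, Chen et al., 2024). Both algorithms contrast expert responses with responses generated by the model.

Refreshing the generated responses is expensive. With an explicit reward, each refresh requires a policy optimization followed by a generation pass. Li et al. therefore use few outer rounds $T$ and many samples $K$ per round. Their Theorem 3.1 bounds the squared gradient by $O(1/\sqrt{TK}+1/T)$. To reach gradient norm $\epsilon$, this bound asks for $\epsilon^{-4}$ samples, and for $\epsilon^{-2}$ rounds however large $K$ is.

General optimization theory suggests that this number of rounds is unavoidable. Variance reduction lowers the sample count to $\epsilon^{-3}$ but keeps $\epsilon^{-2}$ sequential steps (Fang et al., 2018). Even with polynomially many exact gradients per round, general smooth functions require $\epsilon^{-2}$ rounds (Zhou et al., 2025). However, a generated response tells us more than a gradient does, because its reward can be evaluated at every parameter. This leads to the following question:

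> **How many rounds of generation does reward learning need, for a given number of responses per round?**

**Contribution of this work.** We answer the question up to universal constants, for rewards with gradient and Hessian norms at most one and policies accessed by sampling.

- We prove that every learner needs $\Omega(\Delta/(\epsilon\log(1+K\epsilon^2)))$ rounds, for small $\epsilon$, $1\le\Delta\le1/\epsilon$ and $K\le e^{c/\epsilon}$ (Theorem 3.4). The hard instances have polynomial dimension, one prompt, a known deterministic expert, and no spurious stationary points.
- We give an algorithm that attains this bound in every dimension (Theorem 3.3). For constant $\Delta$ and $K\approx\epsilon^{-2}$, it uses $O(\epsilon^{-1})$ rounds and $O(\epsilon^{-3})$ samples simultaneously.
- We show that Theorem 3.1 of Li et al. needs a restriction on $K/T$. Under its own assumptions and stepsize, the expected squared gradient at every iterate can stay above a constant (Proposition 3.1).

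**Notations.** We write $\|\cdot\|$ for the Euclidean or operator norm, and $[n]=\{1,\dots,n\}$. The letters $c,C$ denote positive universal constants that may change between lines. The relation $\asymp$ is equality up to such constants. Logarithms are natural unless a base is shown.

## 2 Preliminaries

**Maximum likelihood IRL.** Prompts $x$ and responses $y$ range over finite sets of arbitrary size. A demonstration is a pair $x\sim\rho$, $y\sim\pi^{\rm E}(\cdot|x)$. We absorb the KL coefficient into the reward $r(x,y;\theta)$, where $\theta\in\mathbb R^d$. The bilevel problem of Li et al. then becomes
$$\max_\theta\ \ell(\theta):=\mathbb E_{x\sim\rho,\,y\sim\pi^{\rm E}}\log\pi_\theta(y|x),\qquad \pi_\theta(y|x)\propto\pi_{\rm ref}(y|x)\,e^{r(x,y;\theta)}.$$

**Assumption 2.1.** Each $r(x,y;\cdot)$ is twice continuously differentiable, with $\|\nabla r\|\le1$ and $\|\nabla^2r\|\le1$ everywhere. The value $\ell(0)$ is finite, and $\sup\ell-\ell(0)\le\Delta$.

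Derivative bounds of this kind are standard in IRL (Zeng et al., 2022). If the two bounds are $G$ and $G^2$, rescaling $\theta$ replaces $\epsilon$ by $\epsilon/G$ in our results.

Let $(x,y)$ be a demonstration and let $Y_1,Y_2$ be independent draws from $\pi_\theta(\cdot|x)$. Abbreviate $r(x,y;\theta)$ to $r(y)$, and put $\delta=\nabla r(Y_1)-\nabla r(Y_2)$. Differentiation gives
$$\nabla\ell=\mathbb E[\nabla r(y)-\nabla r(Y_1)],\qquad \nabla^2\ell=\mathbb E\big[\nabla^2r(y)-\nabla^2r(Y_1)-\tfrac12\delta\delta^\top\big].\tag{1}$$
The last term averages to a covariance of vectors of norm at most one. Hence $\|\nabla\ell\|\le2$ and $\|\nabla^2\ell\|\le3$.

**Generation rounds.** A *$(T,K)$-learner* knows $\Delta$ and the entire function $r$, but not $\pi_{\rm ref}$. In each of $T$ rounds it does the following:

1. It receives $K$ fresh demonstrations.
2. It chooses $K$ pairs $(x_i,\theta_i)$.
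3. It receives independent responses $\tilde y_i\sim\pi_{\theta_i}(\cdot|x_i)$.

It then outputs $\hat\theta$. Randomization, computation and reuse of old samples are unrestricted. Let $T^*(\epsilon,K,\Delta)$ be the least $T$ for which some learner achieves $\mathbb E\|\nabla\ell(\hat\theta)\|^2\le\epsilon^2$ on every instance satisfying Assumption 2.1, in every dimension.

**Discussion.** RFT is such a learner. In round $t$ it generates from $\pi_{\theta_{t,0}}$ and performs $K$ updates
$$\theta_{t,k+1}=\theta_{t,k}+\eta\big(\nabla r(x_{t,k},y_{t,k};\theta_{t,k})-\nabla r(x_{t,k},\tilde y_{t,k};\theta_{t,k})\big).\tag{2}$$
It then sets $\theta_{t+1,0}=\theta_{t,K}$. The IRFT update analyzed by Li et al. is also (2), since the normalizing constants cancel. As in their analysis, we assume exact sampling from $\pi_\theta$.

## 3 The Round Complexity of Reward Learning

We first show what can go wrong when old generations are used without correction. We then correct them and prove that the resulting algorithm is optimal. All proofs are in Appendix B.

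### 3.1 Stale Generations without Correction

**Example 1.** Take one prompt, three responses $\{\ast,+,-\}$, a uniform reference policy, and an expert who always answers $\ast$. On $[-2,2]^2$ let
$$r(\ast;\theta)=-\tfrac12(\theta_1^2+2\theta_2^2),\qquad r(\pm;\theta)=\pm(\theta_1+2\theta_2).$$
Extend these to smooth, compactly supported functions on $\mathbb R^2$. All policy probabilities are then bounded away from zero and have bounded first and second derivatives. Thus Assumption B.1 of Li et al. holds.

**Proposition 3.1.** *Run (2) on Example 1 from $(1,1)$. If $\eta K\ge6$ and $\eta T\le1/20000$, then $\mathbb E\|\nabla\ell(\theta_{t,k})\|^2\ge0.004$ for all $0\le t\le T$ and $0\le k\le K$.*

The stepsize $\eta=\Theta(1/\sqrt{TK})$ meets both conditions once $K/T$ exceeds a constant. So Theorem 3.1 of Li et al. fails in that regime. The gap in its proof is a step that bounds the squared norm of a sum of $k$ gradients by $kG^2$, where only $k^2G^2$ is available.

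The stated rate itself is attainable, for example by one minibatch gradient step per round (Ghadimi and Lan, 2013). We now improve on it.

### 3.2 Reward Learning with Corrected Generations

Responses generated at an *anchor* $\bar\theta$ can be used throughout a ball of radius $\lambda$ around it, at a cost of order $e^{2\lambda}$.

Put $p=e^{-2\lambda}$. A *packet* at $\bar\theta$ consists of a demonstration $(x,y)$ and $N$ independent responses from $\pi_{\bar\theta}(\cdot|x)$. Its length is drawn independently, with $\Pr(N\ge j)=(1-p/2)^{j-1}$.

To use the packet at a point $\theta$ with $\|\theta-\bar\theta\|\le\lambda$, accept each response $\tilde y$ independently with probability
$$\exp\big(r(x,\tilde y;\theta)-r(x,\tilde y;\bar\theta)-\lambda\big)\in[p,1].$$
Let $Y_1,Y_2$ be the first two accepted responses, and let $\tau$ be the position of the second. Set $W=(1-p/2)^{1-\tau}$, or $W=0$ if fewer than two are accepted. In the notation of (1), define
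$$\hat g(\theta)=\nabla r(y)-W\nabla r(Y_1),\qquad \hat H(\theta)=\nabla^2r(y)-W\big(\nabla^2r(Y_1)+\tfrac12\delta\delta^\top\big).$$

**Lemma 3.2.** *Under Assumption 2.1, fix $\theta$ with $\|\theta-\bar\theta\|\le\lambda$. Then $\hat g$ and $\hat H$ are unbiased for $\nabla\ell(\theta)$ and $\nabla^2\ell(\theta)$. Moreover, $\mathbb E\|\hat g\|^2\le7$ and $\mathbb E\|\hat H\|^2\le43$.*

Our algorithm follows the gradient for a distance $\lambda$ from each anchor. It tracks the gradient along the way with Hessian-vector products.

**Algorithm 1: Anchored reward learning**

*Input:* $\epsilon,K,\Delta$. Set
$$\lambda=\max\{1,\tfrac14\log(K\epsilon^2)\},\quad n=\lceil\lambda^2/\epsilon^2\rceil,\quad\gamma=\lambda/n,\quad P=\lceil\Delta/(\epsilon\lambda)\rceil,\quad J=\lceil2\log_2(1/\epsilon)\rceil.$$

1. Draw the lengths of $2nP$ packets. If their sum exceeds twice its mean, return $0$.
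2. Start with $\bar\theta=0$ and repeat the following phase $P$ times.
   - **Generate.** Collect $2n$ packets at $\bar\theta$, using as many rounds as needed.
   - **Estimate the gradient.** Set $\theta_0=\bar\theta$. Let $v_0$ be the average of $\hat g(\theta_0)$ over $n$ packets.
   - **Update the reward.** For $j=0,\dots,n-1$, draw $U_j$ uniformly from $[0,1]$ and use one new packet to compute
   $$\theta_{j+1}=\theta_j+\gamma\frac{v_j}{\|v_j\|},\qquad v_{j+1}=v_j+\hat H\big(\theta_j+U_j(\theta_{j+1}-\theta_j)\big)(\theta_{j+1}-\theta_j),$$
   with the convention $0/0=0$. Then set $\bar\theta=\theta_n$.
3. Choose $J$ candidates independently and uniformly from the $nP$ iterates $\theta_j$, $j<n$. Estimate the gradient at each by (1), using $\lceil J/\epsilon^2\rceil$ fresh samples. Return the candidate whose estimate has the smallest norm.

### 3.3 Convergence Theory and a Matching Lower Bound

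**Theorem 3.3.** *Let $0<\epsilon\le1/2$, $\Delta\ge1$ and $K\ge1$. Under Assumption 2.1, Algorithm 1 returns $\hat\theta$ with $\mathbb E\|\nabla\ell(\hat\theta)\|^2\le(42\epsilon)^2$. On every run, the number of rounds is at most*
$$C\left(1+\frac{\Delta}{\epsilon\log(1+K\epsilon^2)}\right).$$

For the lower bound we give the learner extra help. Between rounds, it may ask a total of $N_{\rm q}$ arbitrary, adaptive yes/no questions about the instance. For example, it may ask for binary digits of $\pi_{\rm ref}(y|x)$, $\pi_\theta(y|x)$ or $\ell(\theta)$.

**Theorem 3.4.** *There is a universal $c_0>0$ with the following property. Let $0<\epsilon\le c_0$, $1\le\Delta\le1/\epsilon$, $1\le K\le e^{c_0/\epsilon}$ and $N_{\rm q}\ge0$. There is a finite family of instances satisfying Assumption 2.1 such that every $(T,K)$-learner with $N_{\rm q}$ questions and*
$$T\le\frac{c_0\,\Delta}{\epsilon\log(1+K\epsilon^2)}$$
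*has $\Pr(\|\nabla\ell(\hat\theta)\|\ge2\epsilon)\ge1/2$ on some member of the family. In addition:*

1. *The instances differ only in $\pi_{\rm ref}$. They have one prompt, and the expert always gives the same response $y^*$.*
2. *Each has $\ell(0)=-\Delta$, $\sup\ell=0$, and $\|\nabla\ell(\theta)\|\ge16\epsilon\,(1-\pi_\theta(y^*))$ for all $\theta$.*
3. *The dimension and the number of bits in a response are polynomial in $K$, $1/\epsilon$ and $N_{\rm q}$.*

**Corollary 3.5.** *In the parameter range of Theorem 3.4,*
$$T^*(\epsilon,K,\Delta)\asymp\frac{\Delta}{\epsilon\log(1+K\epsilon^2)}.$$
*Furthermore, for each $\Delta\ge1$ there is $T_0(\Delta)$ such that, for all $T\ge T_0(\Delta)$ and all $K\ge1$,*
$$\inf_{\text{learners}}\ \sup_{\text{instances}}\ \mathbb E\|\nabla\ell(\hat\theta)\|^2\asymp\begin{cases}\left(\dfrac{\Delta}{TK}\right)^{2/3},&K\le(T/\Delta)^2,\\[3mm]\dfrac{\Delta^2}{T^2\log^2(1+K\Delta^2/T^2)},&K\ge(T/\Delta)^2.\end{cases}$$
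*The supremum is over instances of every dimension that satisfy Assumption 2.1.*

## 4 Discussions

**Why the lower bound holds.** We hide $D\approx\Delta/(\epsilon\lambda)$ codewords in $\pi_{\rm ref}$. They describe the successive turns of a valley in $-\ell$, with slope about $\epsilon$ and distance about $\lambda$ between turns. Any point with a small gradient reveals all the codewords.

The difficulty is that one response exposes its reward at every $\theta$, including the whole valley. We therefore give each response many decoy valleys, namely all those whose codewords share a random hash with the true ones. The decoys barely affect $\ell$, and the hash reveals few bits compared with a long codeword.

A response may also carry a noisy copy of one codeword. When $\lambda=1$, it reveals an $O(\epsilon^2)$ fraction of that codeword's bits, which gives the bound for small $K$. For large $K$, we make responses about any turn beyond the next one appear with probability $O(e^{-\lambda})$. With $\lambda$ of order $\log(K\epsilon^2)$, a round then reveals only $O(1)$ codewords' worth of information.

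**Discussion on the generation costs.** The table compares the number of rounds for constant $\Delta$.

| Guarantee | Rounds with $K$ responses each |
|---|---|
| Rate stated by Li et al.; minibatch gradient ascent | $\epsilon^{-2}+\epsilon^{-4}/K$ |
| Usual variance-reduction rate | $\epsilon^{-2}+\epsilon^{-3}/K$ |
| Algorithm 1 and the lower bound | $\epsilon^{-1}/\log(1+K\epsilon^2)$ |

Larger batches give a linear speedup until $K\approx\epsilon^{-2}$, and only a logarithmic speedup afterwards. Before its final selection step, Algorithm 1 needs a new policy only at each of its $P$ anchors, even when a phase spans many rounds.

**Comparison to directly parameterized policies.** Our model describes a reward whose induced policy must be sampled. In their IRFT experiments, Li et al. parameterize the normalized policy directly, as SPIN does. One can then compute $\nabla\log\pi_\theta(y|x)$ on demonstrations and estimate $\nabla\ell$ without generating at all. Theorem 3.4 does not cover that access. Similarly, Proposition 3.1 concerns the analyzed update (2), and not the variant with a logistic loss used in those experiments.

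## 5 Conclusions and Limitations

We determined, up to constants, the trade-off between generation rounds and batch size for finding stationary points of smooth maximum likelihood IRL, in the parameter range of Theorem 3.4.

The result is a worst case over dimensions, response sets and nonlinear rewards. Better rates may hold for linear rewards, in small dimension, or with a constant lower bound on every response probability. Our hard instances have no such lower bound. The learner must sample from the given policy family. We use a single scale for the two derivative bounds, and we leave their separate optimal dependence open. We have not tested Algorithm 1 on language models.

# Appendix

## A Related works

The closest work is Li et al. (2024), which builds on the finite-time analysis of Zeng et al. (2022). Later work studies other criteria. S. Li et al. (2026) bound the duality gap of self-play with exact expectations. Schlaginhaufen and Kamgarpour (2026) give fast statistical rates for feature-based IRL. Wang et al. (2026) analyze stale rollouts for softmax bandits in the infinite-sample limit. Montenegro et al. (2026) accelerate policy gradient by reusing trajectories, using a bound on the variance of importance weights and a covering of the parameter space.

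The closest lower bounds are the $\epsilon^{-3}$ query bound of Arjevani et al. (2023), for mean-squared smooth stochastic gradients, and the round bound of Zhou et al. (2025). Both use local oracles, so neither applies to a learner that sees the entire reward function of each response. We know of no earlier matching trade-off in our model.

Algorithm 1 combines known tools. Reusing simulations near an anchor goes back to Geyer and Thompson (1992), and importance weighting appears in IRL in Finn et al. (2016). Saving rounds by working inside a ball follows Carmon et al. (2020b, 2023). Random truncation is the Russian roulette method (Lyne et al., 2015). Normalized steps with a recursive gradient estimate come from Fang et al. (2018), the Hessian correction from Shen et al. (2019), and the final selection from Ghadimi and Lan (2013).

The lower bound borrows hidden valleys from Vavasis (1993) and chains of gates from Carmon et al. (2020a). It uses biased signs with Fano's inequality as in Agarwal et al. (2012). Feldman (2016) used losses indexed by random subsets of a large code. Our contribution is to combine these into a family of Gibbs policies that limits the information per response and per round simultaneously.

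## B Proofs for Section 3

### B.1 Proof of Proposition 3.1

If $\tilde y=\ast$, update (2) does nothing. If $\tilde y$ has sign $s$, coordinate $i\in\{1,2\}$ changes by $-i\eta(\theta_i+s)$. Since $2\eta\le1$, all iterates remain in $[-1,1]^2$.

Condition on the first iterate $\vartheta$ of a round. A generated response differs from $\ast$ with probability $a\ge2/3$. Given this, its mean sign is $\mu=\tanh(\vartheta_1+2\vartheta_2)$. After $k$ steps, coordinate $i$ therefore has mean
$$m_i=p_i\vartheta_i-(1-p_i)\mu,\qquad p_i=(1-i\eta a)^k,\qquad p_2\le p_1^2.$$
Its variance satisfies $V_0=0$ and $V_{k+1}\le(1-i\eta a)V_k+4i^2\eta^2$. Hence $V_k\le4i\eta/a\le12\eta$.

Call the round *good* if $\vartheta\in\pm[0.9,1]^2$. By symmetry take the positive sign, so that $\mu>0.99$. If $p_1\ge0.6$, then $m_1\ge0.14$. Otherwise $m_2\le0.36-0.64\cdot0.99<-0.27$. Thus the conditional mean has norm at least $0.14$ throughout a good round.

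At $k=K$ we have $p_i\le e^{-4}<0.02$, so $m_i<-0.95$. By Chebyshev's inequality, the next round fails to be good with probability at most $2\cdot12\eta/0.05^2=9600\eta$. Every round $t\le T$ is therefore good with probability at least $1/2$.

Finally, on $[-1,1]^2$, put $z=\theta_1+2\theta_2$. Then
$$\langle-\nabla\ell(\theta),\theta\rangle=(1-\pi_\theta(\ast))\,(\theta_1^2+2\theta_2^2+z\tanh z)\ge\tfrac23\|\theta\|^2.$$
It follows that $\mathbb E\|\nabla\ell(\theta_{t,k})\|^2\ge\frac12\cdot\frac49\cdot0.14^2>0.004$. ∎

### B.2 Proofs of Lemma 3.2 and Theorem 3.3

**Proof of Lemma 3.2.** Extend the packet to an infinite sequence of responses, so that $Y_1,Y_2,\tau$ are always defined. By rejection sampling, $Y_1$ and $Y_2$ are independent draws from $\pi_\theta(\cdot|x)$.

Put $q=1-p/2$. Then $W=\mathbf 1\{N\ge\tau\}q^{1-\tau}$. Averaging over $N$ alone, $W$ has mean $1$ and second moment $q^{1-\tau}$. Unbiasedness follows from (1).

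Given $x$, the index $\tau$ is a sum of two independent geometric variables with some success probability $p'\ge p$. Hence
$$\mathbb E[W^2\mid x]\le\mathbb E[q^{-\tau}\mid x]=\left(\frac{p'}{p'-p/2}\right)^2\le4.$$
The moment bounds follow from $\|\hat g\|\le1+W$ and $\|\hat H\|\le1+3W$. ∎

**Proof of Theorem 3.3.** We first analyze the algorithm without the early return in step 1.

*Gradient error.* Within a phase, put $e_j=v_j-\nabla\ell(\theta_j)$. All evaluation points lie within distance $\lambda$ of the anchor. Given the anchor, each packet is independent of the point at which it is used. By Lemma 3.2 and averaging over $U_j$, the errors form a martingale with
$$\mathbb E\|e_j\|^2\le\frac7n+43n\gamma^2\le50\epsilon^2.$$

*Progress.* Since $\ell$ is $3$-smooth,
$$\ell(\theta_{j+1})-\ell(\theta_j)\ge\gamma\big(\|\nabla\ell(\theta_j)\|-2\|e_j\|\big)-\tfrac32\gamma^2.$$
Let $X$ and $\bar e$ be the averages of $\|\nabla\ell(\theta_j)\|$ and $\|e_j\|$ over all $nP$ iterates. Summing, and using $\gamma\le\epsilon$, gives
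$$X\le\frac{\Delta}{P\lambda}+\tfrac32\gamma+2\bar e\le\tfrac52\epsilon+2\bar e.$$
Thus $(\mathbb EX^2)^{1/2}\le17\epsilon$.

*Selection.* At least half of the iterates have gradient norm at most $2X$. The event $\mathcal B$ that all $J$ candidates miss them has probability at most $\epsilon^2$. Let $e_{\max}$ be the largest error among the $J$ gradient estimates. Each has mean squared error at most $4\epsilon^2/J$, so $\mathbb Ee_{\max}^2\le4\epsilon^2$. We have
$$\|\nabla\ell(\hat\theta)\|\le2X+2\cdot\mathbf 1_{\mathcal B}+2e_{\max},$$
and the right side has $L^2$ norm at most $40\epsilon$.

*Early return.* A packet length has mean $2e^{2\lambda}$ and variance at most its squared mean. By Chebyshev's inequality, step 1 returns early with probability at most $1/(2nP)\le\epsilon^2$. This adds at most $2\epsilon$ to the $L^2$ norm, for a total of $42\epsilon$.

*Rounds.* Fill the packets consecutively. At most $K$ packets start in a round, so there are enough demonstrations. With $S=K\epsilon^2$, the number of rounds is at most
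$$P+1+\frac{8nPe^{2\lambda}+J\lceil J/\epsilon^2\rceil}{K}\le C\left(P+\frac{P\lambda^2e^{2\lambda}}S+\frac1{\epsilon S}\right),$$
where we used $J^2\le C/\epsilon$. If $S\ge e^4$, then $\lambda^2e^{2\lambda}\le S$ and $\lambda\asymp\log(1+S)$. If $S<e^4$, then $\lambda=1$ and the bound is at most $C\Delta/(\epsilon S)$. Since $\log(1+S)\le S$, both cases give the claim. ∎

### B.3 Proof of Theorem 3.4: the landscape

Fix integers $D,m\ge1$. Choose a code $\mathcal C\subset\{\pm m^{-1/2}\}^m$ with pairwise distances at least $1$ and $\log|\mathcal C|\ge m/8$. A greedy choice works, because by Hoeffding's inequality a Hamming ball of radius $m/4$ contains at most an $e^{-m/8}$ fraction of the cube. The hidden variable is $b=(b_1,\dots,b_D)\in\mathcal C^D$.

**Coordinates.** Write $w=(t,z_1,\dots,z_D)\in\mathbb R^{1+Dm}$, and put
$$s_j(t)=\sqrt{1+(t-j)^2/D},\qquad u_j=z_j/s_j(t).$$
The scales $s_j$ widen the valley as it deepens. They satisfy
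$$1\le s_j\le1+|t-j|,\qquad|t-j|\le\sqrt D\,s_j,\qquad|s_j'|\le D^{-1/2},\qquad|s_j''|\le D^{-1}.\tag{3}$$

**Cutoffs.** Fix a smooth function $\sigma$ that equals $0$ on $(-\infty,0]$, equals $1$ on $[1,\infty)$, and has $\sigma'>0$ on $(0,1)$. Define
$$\Gamma(s)=1-\sigma(s-1),\qquad\psi(s)=\int_0^s\sigma,\qquad\zeta(u)=1-\sigma(\|u\|-3).$$
Fix also a smooth $\omega:\mathbb R\to[0,1]$ that equals $1$ on $[0,\frac12]$ and is supported in $[-\frac18,\frac58]$.

Let $\chi_k(t)=\sigma(4(t-k))$ for $k\in[D]$, with $\chi_0=1$ and $\chi_{D+1}=0$. For $0\le k\le D$ put $\phi_k=\chi_k-\chi_{k+1}$ and $R_k(t)=\int_0^t\phi_k$. The $\phi_k$ form a partition of unity, with at most two nonzero near any $t$. For $j\ge1$,
$$R_j\ge0,\qquad\sum_{k=j}^DR_k(t)\le(t-j)_+\le\sqrt D\,s_j(t).\tag{4}$$

**Gates.** For a tuple $q$ of codewords, let $S_k^q=16\sum_{j\le k}\|u_j-q_j\|^2$. For lists $L=(L_1,\dots,L_D)$ with $L_j\subseteq\mathcal C$, set $Q_0^L=\tilde Q_0^L=1$ and
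$$Q_k^L=\sum_{q\in L_1\times\dots\times L_k}\Gamma(S_k^q),\qquad\tilde Q_k^L=\sum_{q\in L_1\times\dots\times L_k}\Gamma(S_k^q-1).$$

Let $q_j(w)$ be a codeword nearest to $u_j$, with ties broken by a fixed rule. Every other codeword is at distance at least $1/2$ from $u_j$, so a tuple containing it has $S_k^q\ge4$. Fix $w$, put $q=q(w)$, and let $p$ be the largest index such that $q_j\in L_j$ for all $j\le p$. In a neighborhood of $w$,
$$Q_k^L=\mathbf 1\{k\le p\}\,\Gamma(S_k^q),\qquad\tilde Q_k^L=\mathbf 1\{k\le p\}\,\Gamma(S_k^q-1).\tag{5}$$
In particular, the gates lie in $[0,1]$ and are nonincreasing in $k$. Also $\tilde Q_k^L=1$ on the support of $Q_k^L$.

Now define
$$A^L=t-2\sum_{k=0}^DR_k(t)\,Q_k^L+\sum_{j=1}^D\psi\big(\|z_j\|-2s_j(t)\big),$$
$$G_k^L=\omega(t-k)\,Q_{k-1}^L\,\zeta(u_k),\qquad M^L=\sum_{k=1}^DG_k^L\big(\tfrac12\|u_k\|^2-\langle b_k,u_k\rangle\big).$$
The function $A^L$ contains the valleys, and $M^L$ tilts each junction toward the correct turn. The $G_k^L$ have disjoint supports, so $|M^L|\le12$. A superscript $\circ$ denotes the lists $L_j=\{b_j\}$.

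**Lemma B.1.** *For all lists $L$ and unit vectors $\xi$, the gradients and Hessians of $Q_k^L$, $\tilde Q_k^L$, $G_k^L\|u_k\|^2$ and $G_k^L\langle\xi,u_k\rangle$ have norm at most $C$. Those of $A^L$ have norm at most $C\sqrt D$.*

**Proof.** Dots denote derivatives along a fixed unit vector $(v_0,v_1,\dots,v_D)$. Put $e_j=\|v_j\|+|v_0|/\sqrt D$, so that $\sum_je_j^2\le2$. Differentiate $z_j=s_ju_j$ twice and use (3). Wherever $\|u_j\|\le4$,
$$\|\dot u_j\|\le4e_j/s_j,\qquad\|\ddot u_j\|\le12e_j^2/s_j.\tag{6}$$

In (5), let $n$ be the largest $k\le p$ with $S_k^q\le3$. Gates with index above $n$ vanish nearby. For $j\le n$ we have $\|u_j\|\le2$. Put $\beta_j=e_j(e_j+\|u_j-q_j\|)$. By Cauchy–Schwarz, $\sum_{j\le n}\beta_j\le3$.

For $k\le n$, (6) gives
$$|\dot S_k^q|+|\ddot S_k^q|\le C\sum_{j\le k}\beta_j/s_j\le C.$$
By the chain rule, the first two derivatives of both gates are also at most $C\sum_{j\le k}\beta_j/s_j$. The bounds involving $G_k^L$ follow from (6), since $\zeta$ is supported on $\|u\|\le4$.

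For $A^L$, (4) gives
$$\sum_{k=1}^nR_k\big(|\dot Q_k^L|+|\ddot Q_k^L|\big)\le C\sum_{j\le n}\frac{\beta_j}{s_j}\sum_{k\ge j}R_k\le C\sqrt D.$$
The terms in which some $R_k$ is differentiated contribute at most $C$, since only two indices occur. The $j$th term with $\psi$ is active only when $\|z_j\|\ge2$. Its first derivative is at most $2e_j$, and its second is at most $Ce_j^2$. Summing over $j$ finishes the proof. ∎

**Lemma B.2.** *There are universal constants $\alpha\in(0,1/240]$ and $c_1\in(0,1]$ such that $\|\nabla A^\circ+\alpha'\nabla M^\circ\|\ge c_1$ at every $w$, for every $\alpha'\in[\alpha/2,2\alpha]$.*

**Proof.** Drop the superscript, so that $Q_k=\Gamma(S_k)$ with $S_k=S_k^b$. Put $\bar Q=\sum_k\phi_k(t)Q_k$. We will use
$$\nabla_{z_i}A=\frac{64}{s_i}\Big(\sum_{l\ge i}R_l\,|\Gamma'(S_l)|\Big)(u_i-b_i)+\sigma(\|z_i\|-2s_i)\frac{u_i}{\|u_i\|},\tag{7}$$
where the last term is zero for $\|u_i\|\le2$.

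*Case 1: $\bar Q\notin[\frac14,\frac34]$.* Consider the vector
$$V=\left(1,\ \Big(\frac{s_j'\,z_j}{\max\{s_j,\|z_j\|/2\}}\Big)_{j\in[D]}\right),\qquad\|V\|^2\le5.$$
If $\|u_j\|\le2$, then $u_j$ has zero derivative along $V$, and $\psi'$ vanishes in block $j$. If $\|u_j\|>2$, then $\|z_j\|-2s_j$ has zero derivative along $V$, and all gates $Q_k$ with $k\ge j$ vanish nearby. Hence $\langle\nabla A,V\rangle=1-2\bar Q$, and $\|\nabla A\|\ge1/(2\sqrt5)$.

*Case 2: for some $k\ge1$ we have $Q_k\in[\frac14,\frac78]$ and $t\ge k+\frac12$, and either $t\le k+\frac32$ or $k=D$.* There is a universal $\delta_0>0$ such that $S_k\in[1+2\delta_0,2-\delta_0]$. Let $j$ be the first index with $S_j\ge1+\delta_0$. Then $|\Gamma'(S_l)|\ge c$ for $j\le l\le k$, and
$$16\sum_{i=j}^k\|u_i-b_i\|^2=S_k-S_{j-1}\ge\delta_0.$$
Put $t'=\min\{t,k+1\}$ if $k<D$, and $t'=t$ if $k=D$. For $j\le i\le k$,
$$\sum_{l=i}^kR_l(t)=\int_0^t(\chi_i-\chi_{k+1})\ge t'-i-\tfrac14\ge\frac{t-i}2\ge\frac{s_i}6.$$
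Also $\|u_i\|<2$. So (7) gives $\|\nabla_{z_i}A\|\ge c\|u_i-b_i\|$ for these $i$, and $\|\nabla A\|\ge c$.

*Case 3: neither of the above.* For $t\le1$ we have $\bar Q=1$. For $t\in[k+\frac12,k+1]$ we have $\bar Q=Q_k$, and for $t\ge D+\frac12$ we have $\bar Q=Q_D$. All these values of $t$ fall under Case 1 or Case 2. Hence $t\in[k,k+\frac12]$ for some $k\in[D]$.

Here $\bar Q$ is a convex combination of $Q_{k-1}\ge Q_k$. Thus $Q_k\le\frac34$ and $Q_{k-1}\ge\frac14$. Either $k=1$ or Case 2 fails for $k-1$, so in fact $Q_{k-1}>\frac78$. Since $\Gamma$ is Lipschitz, $\|u_k-b_k\|\ge c$.

If $\|u_k\|\ge3$, then (7) gives $\|\nabla_{z_k}A\|=1$. Otherwise $\nabla_{z_k}M=Q_{k-1}(u_k-b_k)/s_k$, with $s_k\le\frac32$. Both terms of (7) have nonnegative inner product with $u_k-b_k$. Therefore $\|\nabla A+\alpha'\nabla M\|\ge c\alpha'$.

In every situation except the last, we showed $\|\nabla A\|\ge c$. Lemma B.1 gives $\|\nabla M\|\le C$, so a sufficiently small universal $\alpha$ proves the lemma. ∎

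### B.4 Proof of Theorem 3.4: the instances

Let $\lambda\ge1$ and $0<\kappa\le1$, and let $B$ be a power of two. We will choose them so that
$$\kappa\sqrt D\le\lambda,\qquad2\kappa D\le\Delta,\qquad B\ge\max\{e^\lambda,\ 8C_1\lambda/(c_1\kappa)\},\tag{8}$$
where $C_1$ is the universal constant in (10) below.

**Responses.** Identify codewords with binary strings. Let $\mathcal H$ be the set of linear maps $\mathbb F_2^m\to\mathbb F_2^{\log_2B}$. Two distinct codewords have the same image under a uniform $h\in\mathcal H$ with probability $1/B$.

A *label* is a tuple $(h,a_1,\dots,a_D)$ of a map and $D$ hash values. It determines lists $L_j=\{q\in\mathcal C:h(q)=a_j\}$, and we write $L$ for the label too. There are three kinds of responses:

- the expert response $y^*$;
- a response $(L,0)$ for each label $L$;
- a response $(L,k,\xi)$ for each label $L$, each $k\in[D]$ and each $\xi\in\{\pm m^{-1/2}\}^m$.

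**Rewards.** Define
$$W_k^L=\tfrac18\exp\Big(-\sqrt{1+(t-k)^2}-\lambda\big(1-\tilde Q_{k-1}^L\big)\Big),$$
$$F_{(L,k,\xi)}=W_k^L-\alpha G_k^L\langle\xi,u_k\rangle,\qquad F_{(L,0)}=1-\sum_kW_k^L+\frac{\kappa\alpha}2\sum_kG_k^L\|u_k\|^2.$$
We have $\sum_kW_k^L\le\frac18\sum_ke^{-|t-k|}\le\frac12$. On the support of $G_k^L$, we have $W_k^L\ge\frac1{30}$ and $|\alpha G_k^L\langle\xi,u_k\rangle|\le\frac1{60}$. Hence
$$\tfrac12W_k^L\le F_{(L,k,\xi)}\le\tfrac32W_k^L,\qquad F_{(L,0)}\ge\tfrac12.\tag{9}$$

Set $f(y^*;w)=0$. For a response $y$ with label $L$, set $f(y;w)=\kappa A^L(w)+\log F_y(w)$.

Lemma B.1 gives $\|\nabla W_k^L\|\le C\lambda W_k^L$ and $\|\nabla^2W_k^L\|\le C\lambda^2W_k^L$. The terms containing $G_k^L$ have bounded derivatives and are supported where $W_k^L\ge\frac1{30}$. With (9), this gives $\|\nabla F_y\|\le C\lambda F_y$ and $\|\nabla^2F_y\|\le C\lambda^2F_y$. Since $\kappa\sqrt D\le\lambda$, there is a universal $C_1\ge1$ with
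$$\|\nabla f\|\le C_1\lambda,\qquad\|\nabla^2f\|\le(C_1\lambda)^2.\tag{10}$$

Put $\theta=C_1\lambda w$ and $r(y;\theta)=f(y;w)-f(y;0)$. This reward satisfies the derivative bounds of Assumption 2.1, and it does not depend on $b$.

**Reference policies.** Let $P_b$ be the law of the label $(h,h(b_1),\dots,h(b_D))$ for uniform $h$. Under $\nu_q$, let the coordinates of $\xi$ agree with those of $q$ independently with probability $(1+\kappa)/2$. Then $\xi$ has mean $\kappa q$. Define
$$\mu_b(y^*)=\mu^*:=\frac1{e^\Delta-1},\qquad\mu_b(L,0)=P_b(L),\qquad\mu_b(L,k,\xi)=P_b(L)\,\nu_{b_k}(\xi),$$
and let $\pi_{\rm ref}(y)\propto\mu_b(y)e^{f(y;0)}$. Then $\pi_\theta(y)\propto\mu_b(y)e^{f(y;w)}$.

When we sum these weights over all responses with a given label, the terms $W_k^L$ cancel. The sum is $P_b(L)Z^L$, where
$$Z^L=e^{\kappa A^L}(1+\kappa\alpha M^L).$$
Writing $Z=\mathbb E_{L\sim P_b}Z^L$, we obtain
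$$\ell(\theta)=-\log\big(1+Z(w)/\mu^*\big).\tag{11}$$

**Lemma B.3.** *Under (8), each instance has $\ell(0)=-\Delta$ and $\sup\ell=0$. For every $\theta$,*
$$\|\nabla\ell(\theta)\|\ge\frac{c_1\kappa}{8C_1\lambda}\big(1-\pi_\theta(y^*)\big).$$
*If $q(w)\ne b$, then $1-\pi_\theta(y^*)\ge1/8$.*

**Proof.** Let $p(w)$ be the length of the common prefix of $q(w)$ and $b$. Say that a label drawn from $P_b$ *collides at $w$* if $p=p(w)<D$ and $h(q_{p+1}(w))=h(b_{p+1})$. This has probability at most $1/B\le\frac12$. Without a collision, (5) shows that the gates of $L$ agree near $w$ with those of the singleton lists. In that case $Z^L=Z^\circ$ near $w$.

Every label in the support of $P_b$ has $b_j\in L_j$ for all $j$, so $A^L\le A^\circ$. Also $|\kappa\alpha M^L|\le\frac1{20}$. Therefore
$$Z^L\le2Z^\circ,\qquad\tfrac12Z^\circ\le Z\le2Z^\circ,\qquad Z^\circ\ge\tfrac12e^{\kappa A^\circ}.\tag{12}$$

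Lemma B.2 with $\alpha'=\alpha/(1+\kappa\alpha M^\circ)$ gives $\|\nabla Z^\circ\|\ge c_1\kappa Z^\circ$. Since $Z^L$ is a nonnegative combination of the functions $e^f$, (10) gives $\|\nabla Z^L\|\le C_1\lambda Z^L$. Separating the colliding labels and using (8),
$$\|\nabla Z\|\ge\Big(\frac{c_1\kappa}2-\frac{2C_1\lambda}B\Big)Z^\circ\ge\frac{c_1\kappa}8Z.$$
Differentiating (11) now gives the gradient bound.

At $w=0$ we have $A^L=M^L=0$, so $Z=1$ and $\ell(0)=-\Delta$. Along the curve $z_j=s_j(t)b_j$ we have $A^\circ=-t$. Thus $Z\to0$ as $t\to\infty$, and $\sup\ell=0$.

If $q(w)\ne b$, then $Q_D^\circ(w)=0$. Hence
$$A^\circ\ge t-2\sum_{k<D}R_k(t)\ge t-2\min\{t,D+\tfrac14\}\ge-2D.$$
By (8) and (12), $Z/\mu^*\ge\frac14e^{-\Delta}(e^\Delta-1)\ge\frac17$. This gives $1-\pi_\theta(y^*)\ge\frac18$. ∎

### B.5 Proof of Theorem 3.4: information per round

Draw $b$ uniformly from $\mathcal C^D$ and condition on the learner's random seed. The demonstrations carry no information, since they all equal $y^*$. Put $\Lambda=\log(72B^D(D+1))$, which does not depend on $m$.

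**Lemma B.4.** *Given any history, the mutual information between $b$ and the $K$ responses of the next round is at most each of*
$$K(\Lambda+m\kappa^2)\qquad\text{and}\qquad\log\big(K(D+1)|\mathcal C|\big)+K\big(\Lambda+6e^{-\lambda}m\kappa^2\big).$$

**Proof.** We use the standard inequality $I(b;Y)\le\mathbb E_b\,{\rm KL}(P_{Y|b}\,\|\,\mathsf R)$. It holds for every prior on $b$ and every law $\mathsf R$ that does not depend on $b$.

*Reference laws.* The *header* of a response is $y^*$ or the pair $(L,k)$, with $0\le k\le D$. For $0\le s\le D$, define a law $\mathsf R_s$ on responses as follows. The header is $y^*$ with probability $1/2$, and is otherwise uniform over all pairs. Given a header with $k\ge1$, the vector $\xi$ has law $\nu_{b_k}$ if $k\le s$, and is uniform if $k>s$. Thus $\mathsf R_s$ depends on $b$ only through $b_1,\dots,b_s$.

By (12), a header $(L,k)$ has probability at most $P_b(L)Z^L/Z\le4/|\mathcal H|$ under $\pi_\theta$. The likelihood ratio of any header against $\mathsf R_s$ is therefore at most $8B^D(D+1)$.

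Given a header with $k\ge1$, (9) shows that the law of $\xi$ has density at most $3$ relative to $\nu_{b_k}$. Its KL divergence from $\nu_{b_k}$ is thus at most $\log3$. By ${\rm KL}\le\log(1+\chi^2)$, its divergence from the uniform law is at most
$$\log\big(9(1+\kappa^2)^m\big)\le\log9+m\kappa^2.$$
The chain rule gives, for all $b$, $\theta$ and $s$,
$${\rm KL}(\pi_\theta\,\|\,\mathsf R_s)\le\Lambda+m\kappa^2\,\pi_\theta(k>s).\tag{13}$$
Given $b$ and the history, the $K$ responses are independent. Taking $s=0$ proves the first bound.

*Responses about later turns are rare.* Suppose that $L$ does not collide at $w$ and that $k>p(w)+1$. By (5), $\tilde Q_{k-1}^L=G_k^L=0$ at $w$. The sum of $W_k^L$ over these $k$ is then at most $e^{-\lambda}/2$. Adding the colliding labels and using (12),
$$\pi_\theta\big(k>p(w)+1\big)\le\frac{e^{-\lambda}Z^\circ+2Z^\circ/B}{Z}\le6e^{-\lambda}.\tag{14}$$

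*Revealing one more codeword.* The history fixes the round's query points $w_1,\dots,w_K$. Let
$$p^*=\max_ip(w_i),\qquad s=\min\{D,p^*+1\},\qquad\Xi=(s,b_1,\dots,b_s).$$
The variable $\Xi$ is a function of $b$. It is determined by a maximizing index $i$, the value $p^*$, and at most one further codeword, because $b_j=q_j(w_i)$ for $j\le p^*$. So it takes at most $K(D+1)|\mathcal C|$ values.

Let $Y$ denote the $K$ responses. Then $I(b;Y)\le H(\Xi)+I(b;Y\mid\Xi)$. Given $\Xi$, the law $\mathsf R_s^{\otimes K}$ is a valid reference. Inequalities (13) and (14) give the second bound. ∎

**Choice of parameters.** Put $S=K\epsilon^2$ and $C_2=128C_1/c_1$, and choose
$$\lambda=1+2\max\{0,\log S\},\qquad\kappa=C_2\epsilon\lambda,\qquad D=\left\lfloor\frac{\Delta}{2C_2^2\epsilon\lambda}\right\rfloor.$$
Let $B$ be the least power of two allowed by (8).

The hypotheses give $\epsilon\lambda\le3c_0$. For small $c_0$, it follows that $\kappa\le1$, $D\ge1$ and $D\asymp\Delta/(\epsilon\lambda)$. Moreover $2\kappa D\le\Delta$ and $\kappa^2D\le\epsilon\Delta\lambda/2\le\lambda^2$. Thus (8) holds.

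Lemma B.3 now gives property 2 of the theorem. It also gives
$$q(\hat w)\ne b\quad\Longrightarrow\quad\|\nabla\ell(\hat\theta)\|\ge2\epsilon,\qquad\text{where }\hat w=\hat\theta/(C_1\lambda).\tag{15}$$

**Conclusion.** If $S\le1$, then $K\kappa^2=C_2^2S$. If $S>1$, then $K\kappa^2e^{-\lambda}\le C_2^2\lambda^2e^{-\lambda/2}\le C$. Recall that $m\le8\log|\mathcal C|$. By Lemma B.4, there is a universal $C_3$ such that each round provides information at most
$$C_3\min\{1,S\}\log|\mathcal C|+\Lambda',\qquad\Lambda':=K\Lambda+\log(K(D+1)).$$
Each yes/no question provides at most $\log2$. The chain rule and Fano's inequality give
$$\Pr\big(q(\hat w)=b\big)\le\frac{C_3T\min\{1,S\}}D+\frac{8(T\Lambda'+N_{\rm q}+1)}{m}.$$

Set
$$\bar T=\frac{D}{4C_3\min\{1,S\}}\asymp\frac{\Delta}{\epsilon\log(1+S)},\qquad m=\big\lceil32(\bar T\Lambda'+N_{\rm q}+1)\big\rceil.$$
For $T\le\bar T$, the probability above is at most $1/2$. By (15), some $b$ then has $\Pr(\|\nabla\ell(\hat\theta)\|\ge2\epsilon)\ge1/2$. Decreasing $c_0$ if necessary gives the stated range of $T$.

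Property 1 holds by construction. The dimension is $1+Dm$, and a response takes $O((m+D)\log B)$ bits. Since $\Delta\le1/\epsilon$, both are polynomial in $K$, $1/\epsilon$ and $N_{\rm q}$. This is property 3. ∎

### B.6 Proof of Corollary 3.5

For the first claim, apply Theorem 3.3 with accuracy $\epsilon/42$ and Theorem 3.4 with accuracy $\epsilon$. By concavity of the logarithm, this change of accuracy costs only a constant factor. The additive constant in Theorem 3.3 is absorbed because $\epsilon\log(1+K\epsilon^2)\le2c_0$.

For the second claim, put $\Phi(\epsilon)=\epsilon\log(1+K\epsilon^2)$. It satisfies $\Phi(a\epsilon)\ge a\Phi(\epsilon)$ for $a\ge1$. Let $\epsilon_1$ be the square root of the claimed rate, and let $\varrho=K\Delta^2/T^2$.

If $\varrho\le1$, then $K\epsilon_1^2=\varrho^{1/3}\le1$, so $\Phi(\epsilon_1)\asymp K\epsilon_1^3=\Delta/T$. If $\varrho\ge1$, then $K\epsilon_1^2=\varrho/\log^2(1+\varrho)$, so $\log(1+K\epsilon_1^2)\asymp\log(1+\varrho)$. Again $\Phi(\epsilon_1)\asymp\Delta/T$.

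Now fix $\Delta$ and let $T\to\infty$. Since $\Phi(\epsilon)\ge\epsilon\log(1+\epsilon^2)$, we have $\epsilon_1\to0$ uniformly in $K$. Also, uniformly in $K$,
$$\epsilon_1\log K\le\Phi(\epsilon_1)+2\epsilon_1\log(1/\epsilon_1)\to0.$$
So for $T\ge T_0(\Delta)$, Theorem 3.3 applies at accuracy $C\epsilon_1$ and Theorem 3.4 applies at accuracy $c\epsilon_1$. Together they give the claim. ∎
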